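# Quasi-Linear Laplacian Embeddings of a Single Demonstration: A Short Proof with Sharp Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gupta, Nayak and Billard embed a demonstration of $N$ points in $\mathbb R^n$ using eigenvectors of a graph Laplacian. Their main theorem states that the embedding is linear up to order $O(N^{-2})$ and, in particular, that any two coordinate vectors are $O(N^{-2})$ apart in Euclidean norm. This article gives a short proof of quasi-linearity from one scalar equation. The order $O(N^{-2})$ holds for the error in each step of the trajectory and for its mean squared distance from a line. The Euclidean bound cannot be proved as stated, because it is false for every $n\ge3$. The correct order is $N^{-1/2}$. All these rates are shown to be sharp, and two small changes to the graph are given under which the stated bound does hold.

## I. Introduction

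A robot can reproduce a demonstrated motion by following a dynamical system (DS) that converges to the target. One way to obtain such a DS is to start from a simple motion in a latent space and deform it onto the demonstration. Gupta, Nayak and Billard [1] take the latent coordinates $u^1,\dots,u^n\in\mathbb R^N$ from eigenvectors of a graph Laplacian. Their main theorem [1, Proposition 3] justifies this choice. It asserts that the latent trajectory is linear up to order $O(N^{-2})$ and that

$$\|u^l-u^m\|_2=O(N^{-2}).\tag{1}$$

We prove a corrected, sharp form of this theorem. The correction is necessary: on the graph analysed in [1], estimate (1) holds for $n=2$ and fails for all $n\ge3$, even if the vectors are scaled to unit length.

The idea is that each coordinate is a sampled cosine whose frequency solves a scalar equation. That equation confines all $n$ frequencies to an interval of length $O(N^{-2})$, and the mean value theorem then compares the coordinates.

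Section II discusses earlier work and Section III fixes the notation. Section IV contains the whole proof of quasi-linearity. Section V treats sharpness and the status of (1), and Section VI concludes.

## II. Background & Related Work

Laplacian eigenmaps are due to Belkin and Niyogi [2]. Fichera and Billard [3] apply them to trajectories whose endpoints are joined in a cycle. They show that eigenvectors sharing an eigenvalue map each trajectory into a line, which settles the case $n=2$. Both [1] and [3] solve the eigenvector recurrence along a path in trigonometric form.

For larger $n$, different eigenvalues must be compared. In [1], the Laplacian is decomposed as a block circulant matrix, its small eigenvalues are bounded by Cauchy interlacing and Weyl's inequality, and the bound is inserted into the recurrence. The last step has a gap. Appendix C of [1] carries an $O(N^{-2})$ error through $N$ iterations without tracking its growth, and then passes from entries to the Euclidean norm without a factor $\sqrt N$.

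Our tools are classical. The graph is a rooted product, and the reduction of its spectrum to that of the base graph goes back to Schwenk [4] and to Godsil and McKay [5]. Schenker and Aizenman [6] express this reduction through a single scalar function, which is the viewpoint taken here. Product formulas for the adjacency eigenvectors appear in [7]. Cosines sampled at half-integers are the standard solutions on a path with a free end [8]. Everything needed from these ideas is derived below.

This work contributes:

1. A proof of quasi-linearity with explicit constants that needs no block circulant theory and no eigenvalue inequalities.
2. Matching lower bounds, which disprove (1) for $n\ge3$.
3. Two variants of the graph on which (1) holds in every dimension.

## III. Problem Setup

Let $n,N\ge2$ and $K=n+1$. The graph $G$ consists of $K$ copies of the path on the nodes $1,\dots,N$, with the $K$ last nodes joined in a cycle. Write $L$ for the Laplacian of $G$ and $C$ for that of the cycle. Their eigenvalues, listed with multiplicity, are

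$$0=\lambda_0<\lambda_1\le\lambda_2\le\cdots\qquad\text{and}\qquad 0=\mu_0<\mu_1\le\dots\le\mu_n .$$

The $\mu_j$ are the numbers $2-2\cos(2\pi k/K)$ for $0\le k<K$.

For $1\le j\le n$, restrict an eigenvector for $\lambda_j$ to a path on which it does not vanish. For the eigenvectors used in [1], the first path will do. The proof in [1] gives these restrictions a common first entry of order one, which we take to be $1$. Call the resulting vector $u^j\in\mathbb R^N$. Lemma 1 shows that it depends only on $\lambda_j$. The latent trajectory is

$$x^i=(u^1_i,\dots,u^n_i),\qquad i=1,\dots,N.$$

All asymptotic statements refer to $N\to\infty$ with $n$ fixed.

**Remark 1.** In [1], the selected eigenvalues are described as the $n$ smallest *repeating* ones. By Lemma 1, these are exactly $\lambda_1,\dots,\lambda_n$ when $n$ is even. When $n$ is odd, $\lambda_1,\dots,\lambda_{n-1}$ repeat but $\lambda_n$ is simple. We keep $\lambda_n$, since replacing it by any larger repeating eigenvalue makes two coordinate vectors orthogonal (Appendix B).

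## IV. Quasi-Linearity of the Embedding

### A. Eigenvectors of the Laplacian

Put $\omega=\pi/(2N-1)\le\pi/3$. For $0\le\theta<\omega$, define

$$p_i(\theta)=\frac{\cos((i-\frac12)\theta)}{\cos(\theta/2)} .$$

Then $p_0=p_1=1$, and the addition formulas give

$$2p_i-p_{i-1}-p_{i+1}=(2-2\cos\theta)\,p_i,\tag{2}$$

$$d_i(\theta):=p_i-p_{i+1}=2\tan(\theta/2)\sin(i\theta).\tag{3}$$

Since $(N-\frac12)\omega=\pi/2$, the function

$$F(\theta):=\frac{p_N-p_{N+1}}{p_N}=1-\cos\theta+\sin\theta\,\tan\!\big((N-\tfrac12)\theta\big)$$

increases strictly and continuously from $0$ to $\infty$ on $[0,\omega)$. Let $\theta_j$ be the unique solution of $F(\theta_j)=\mu_j$ in this interval.

**Lemma 1.** *For $1\le j\le n$, we have $\lambda_j=2-2\cos\theta_j$, with the same multiplicity as $\mu_j$, and $u^j_i=p_i(\theta_j)$. In particular, $\lambda_j<\omega^2$ and the entries of $u^j$ are positive and strictly decreasing.*

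*Proof.* Let $\lambda=2-2\cos\theta$ with $0\le\theta<\omega$. Given a vector on $G$, let $w_i$ list its $K$ values at the $i$th nodes of the paths, and set $w_0=w_1$. The eigenequation reads

$$2w_i-w_{i-1}-w_{i+1}=\lambda w_i\quad(1\le i<N),\qquad w_N-w_{N-1}+Cw_N=\lambda w_N .$$

By (2), the first $N-1$ equations hold exactly when $w_i=p_i(\theta)w_1$ for all $i$. By (2) at $i=N$, the last one then becomes

$$Cw_1=F(\theta)\,w_1 .$$

Hence the eigenvalues of $L$ in $[0,2-2\cos\omega)$ are precisely $2-2\cos\theta_j$ for $0\le j\le n$, counted with multiplicity. As $L$ is positive semidefinite, they are its $n+1$ smallest. The final assertions follow from $0<\theta_j<\omega$. ∎

### B. Comparing the latent coordinates

Let $\bar x^i=(u^1_i,\dots,u^1_i)$. By Lemma 1, these points move monotonically along a straight line.

**Proposition 1.** *Let $\varepsilon=3\omega^3/\mu_1=O(N^{-3})$. For all $1\le l,m\le n$,*

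$$\big|(u^l_{i+1}-u^l_i)-(u^m_{i+1}-u^m_i)\big|\le i\,\varepsilon\qquad(1\le i<N),\tag{4}$$

$$|u^l_i-u^m_i|\le\tfrac12\,i(i-1)\,\varepsilon\qquad(1\le i\le N).\tag{5}$$

*Consequently $\|u^l-u^m\|_2=O(N^{-1/2})$, and the embedding is linear up to order $O(N^{-2})$ both per step and in mean square:*

$$\max_{i<N}\big\|(x^{i+1}-x^i)-(\bar x^{i+1}-\bar x^i)\big\|_2=O(N^{-2}),\qquad \frac1N\sum_{i=1}^N\|x^i-\bar x^i\|_2^2=O(N^{-2}).\tag{6}$$

*Proof.* The concavity of the cosine on $[0,\pi/2]$ and the equation $F(\theta_j)=\mu_j$ give

$$\mu_j\Big(1-\frac{\theta_j}{\omega}\Big)\le\mu_j\cos\big((N-\tfrac12)\theta_j\big)=\cos\big((N-\tfrac12)\theta_j\big)-\cos\big((N+\tfrac12)\theta_j\big)\le\theta_j<\omega .\tag{7}$$

Thus $\theta_1,\dots,\theta_n$ all lie between $\omega-\omega^2/\mu_1$ and $\omega$. On $[0,\omega)$ we have $\cos^2(\theta/2)\ge3/4$, so (3) gives

$$|d_i'(\theta)|=\frac{|\sin(i\theta)+i\sin\theta\cos(i\theta)|}{\cos^2(\theta/2)}\le\frac{2i\theta}{3/4}\le3i\omega .$$

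The mean value theorem now yields (4). Summing (4) from $u^l_1=u^m_1$ yields (5). The remaining claims follow from $i\le N$. ∎

## V. Sharpness Results

The failure of (1) can already be seen in closed form. For $n=11$, both $1$ and $2$ are double eigenvalues of $C$. The corresponding frequencies are $\pi/(2N+1)$, where $p_{N+1}=0$, and $\pi/(2N)$, where $p_{N+1}=-p_N$. The last entries of the two coordinate vectors therefore differ by

$$2\sin\frac{\pi}{4N+2}-\tan\frac{\pi}{4N}\sim\frac{\pi}{4N}.$$

The next proposition covers every $n\ge3$, since then $\mu_1<\mu_3$. For $n\ge4$, both $\lambda_1$ and $\lambda_3$ are repeating eigenvalues.

**Proposition 2.** *Suppose $0<\mu_l<\mu_m$, and put $\kappa=1/\mu_l-1/\mu_m$. Then*

$$u^l_N-u^m_N\sim\frac{\pi\kappa}{2N},\qquad \|u^l-u^m\|_2\sim\kappa\sqrt{\frac{\pi^2+6}{24N}} .\tag{8}$$

*Moreover, there is $c>0$ such that, for all large $N$ and all real $\alpha,\beta,\gamma$,*

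$$\|\alpha u^l+\beta u^m+\gamma\mathbf 1\|_2\ge c\,\sqrt{\frac{\alpha^2+\beta^2}{N}} .\tag{9}$$

*Proof.* See Appendix A. ∎

This has three consequences.

- **The step bound is sharp.** The difference $u^l_N-u^m_N$ is the sum of $N-1$ step differences. By (8), at least one of them has order $N^{-2}$.
- **No other line gives a better rate.** Every line in $\mathbb R^n$ lies in a hyperplane $\alpha x_l+\beta x_m+\gamma=0$ with $\alpha^2+\beta^2=1$. By (9), the mean squared distance of the points $x^i$ from the line is at least $c^2/N^2$. Some point is therefore at distance at least $c/N$.
- **Unit normalisation does not restore (1).** Since $\|u^j\|_2\le\sqrt N$, inequality (9) shows that $u^l/\|u^l\|_2$ and $u^m/\|u^m\|_2$ are at least $c/N$ apart.

Estimate (1) does hold if the last nodes are coupled differently.

**Proposition 3.** *If the last nodes form a complete graph, as they do for $n=2$, then $u^1=\dots=u^n$ and the embedding is exactly linear. If they form a cycle whose edges have weight $N^{3/2}$, then (1) holds.*

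*Proof.* The proofs of Lemma 1, (4) and (5) use only that $C$ is the Laplacian of a connected graph with positive weights. For the complete graph, $\mu_1=\dots=\mu_n=K$, so the frequencies coincide. For the weighted cycle, $\mu_1$ is multiplied by $N^{3/2}$. Hence $\varepsilon=O(N^{-9/2})$, and (5) gives $\|u^l-u^m\|_2\le N^{5/2}\varepsilon=O(N^{-2})$. ∎

**Remark 2.** The text, the Laplacian and the proofs of [1] use the cycle. Its displayed formula for the edge weights, read literally, joins every pair of last nodes. Under that reading, Proposition 3 proves the theorem of [1] as stated, with zero error.

## VI. Conclusion

The equation $F(\theta)=\mu$ determines the eigenvalues used in the embedding, their multiplicities and the shape of the coordinates. A one-line estimate of its roots gives quasi-linearity. For $n\ge3$, the latent trajectory departs from a straight one by order $N^{-2}$ per step and by order $N^{-1}$ in total. The qualitative conclusion of [1], that the embedding becomes linear as the number of points grows, is therefore valid, while the exponent in (1) must be changed from $2$ to $1/2$.

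## Appendix A

**Proof of Proposition 2.** Put $\delta_j=1-\theta_j/\omega$. By (7), $\delta_j=O(1/N)$, so $\theta_j\sim\pi/(2N)$. The equality in (7) can be written as

$$\mu_j\sin(\pi\delta_j/2)=2\sin(N\theta_j)\sin(\theta_j/2).$$

The right side is asymptotic to $\pi/(2N)$, so $\delta_j\sim1/(\mu_jN)$.

Let $s_i=(i-\frac12)\omega\in(0,\pi/2]$. Since $\cos(\theta_j/2)=1+O(N^{-2})$, Taylor's formula gives, uniformly in $i$,

$$u^j_i=\frac{\cos(s_i-\delta_js_i)}{\cos(\theta_j/2)}=\cos s_i+\frac{s_i\sin s_i}{\mu_jN}+o(1/N).$$

Thus $h=N(u^l-u^m)$ has entries $h_i=\kappa s_i\sin s_i+o(1)$. As $s_N=\pi/2$, the first part of (8) follows. The second follows from the convergence of Riemann sums:

$$\frac1N\|h\|_2^2\longrightarrow\frac{2\kappa^2}{\pi}\int_0^{\pi/2}s^2\sin^2s\,ds=\kappa^2\,\frac{\pi^2+6}{24}.$$

In the same way, the Gram matrix of $h,u^m,\mathbf 1$, divided by $N$, converges to the Gram matrix of the functions $\kappa s\sin s$, $\cos s$, $1$ in $L^2([0,\pi/2],\frac2\pi ds)$. These functions are linearly independent, so the limit is positive definite. Hence there is $c_0>0$ such that, for all large $N$ and all $\alpha,\beta,\gamma$,

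$$\|\alpha u^l+\beta u^m+\gamma\mathbf 1\|_2^2=\Big\|\frac\alpha N h+(\alpha+\beta)u^m+\gamma\mathbf 1\Big\|_2^2\ge c_0N\Big(\frac{\alpha^2}{N^2}+(\alpha+\beta)^2\Big)\ge\frac{c_0(\alpha^2+\beta^2)}{3N}.$$

The last step uses $\beta^2\le2\alpha^2+2(\alpha+\beta)^2$. This proves (9). ∎

## Appendix B

**Proof of the last claim in Remark 1.** Let $n$ be odd and let $\lambda>\lambda_n$ be a repeating eigenvalue of $L$. Define $v_0=v_1=1$ and $v_{i+1}=(2-\lambda)v_i-v_{i-1}$. As in Lemma 1, the eigenvectors for $\lambda$ have the form $w_i=v_iz$, where $z\ne0$ satisfies

$$v_NCz=(v_N-v_{N+1})z .$$

If $v_N=0$, then $v_{N+1}=0$, and running the recurrence backwards contradicts $v_1=1$. So $z$ ranges over the nonzero vectors of an eigenspace of $C$. This eigenspace has dimension at least two, so its eigenvalue is some $\mu_j$ with $1\le j\le n-1$.

For such a $z$, the vectors $(v_iz)_i$ and $(u^j_iz)_i$ are eigenvectors of $L$ for the distinct eigenvalues $\lambda$ and $\lambda_j$. Therefore $v=(v_1,\dots,v_N)$ is orthogonal to $u^j$. In particular $\|v-u^j\|_2\ge\sqrt2$, so (1) fails for this choice of coordinates as well. ∎
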